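\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\tss}{t_{\mathrm{skip}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\scheme}{\texttt{Skip-Arc}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Straggler-Resilient Learning on a Fixed Ring:\\
Trusted-Curator Accuracy at Nearly Optimal Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
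\maketitle

\begin{abstract}
We consider private decentralized learning in which a token circulates on a fixed, public ring of $n$ nodes, each visited node evaluates one subgradient, and stragglers are skipped after a timeout. For arbitrary convex Lipschitz local losses in dimension $d$, with no assumption of smoothness or of similarity between nodes, we give a scheme that satisfies $(\varepsilon,\delta)$ network differential privacy and has excess risk $\tilde O(1/K+\sqrt d/(n\varepsilon))$ after $K$ rounds. The second term is the optimal error of a trusted curator. In high dimension, the first term is unavoidable even without privacy or stragglers, so the trade-off between latency, accuracy, and privacy is determined up to logarithmic factors. In this regime, the scheme reaches the curator's accuracy in the square root of the number of rounds required by earlier methods. The token carries noise on several time scales, and the effect of this noise on convergence is bounded by the growth of the entropy of the network's state.
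\end{abstract}

\section{Introduction}

In sequential decentralized learning, a token travels through a network, and each node that receives it makes an update based on its local data. A node sees the token only when it is visited. Cyffers and Bellet \cite{CB22} introduced network differential privacy (NDP) to take advantage of this restricted view. The benchmark is a trusted curator holding the data of all $n$ nodes. For convex Lipschitz losses in dimension $d$, its optimal excess risk is $\sqrt d/(n\varepsilon)$ up to logarithmic factors \cite{BST14}.

Guarantees for token-based gradient descent rely on a random path, usually together with privacy amplification by iteration \cite{FMTT18}; see \cite{CB22,CBU24,LSWLS25}. A fixed ring is much easier to deploy, as each node needs only two links. However, on a fixed ring every node hands its update to the same observer in every round, and for this reason the ring was judged to be poorly suited to gradient descent in \cite[Sec.~3.3]{CB22}.

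Yakimenka, Weng, Lin, Rosnes, and Kliewer \cite{YWLRK} added latency to this framework. They studied schemes that skip slow nodes, or \emph{stragglers}, after a timeout, and exhibited a trade-off between latency, accuracy, and privacy. For their fixed-ring scheme, the error bound at a given privacy level does not go below order $\sqrt{d/n}/\varepsilon$, which is $\sqrt n$ times the curator's error. The curator's error can be reached by spending a whole round on summing one noisy subgradient, as in \cite[Sec.~3.1]{CB22}, but then the optimization error after $K$ rounds is $1/\sqrt K$. The same $1/\sqrt K$ is the standard bound for the incremental subgradient method in an arbitrary fixed order, even without privacy \cite{NB01,LZ25}.

In this work, we ask for the best trade-off that \emph{any} first-order scheme can achieve on the fixed ring. Our contributions are the following.
\begin{itemize}
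\item We give a scheme, \scheme, that satisfies $(\varepsilon,\delta)$-NDP and, for any fixed skipping probability, has excess risk
\[
\tilde O\biggl(\frac1K+\frac{\sqrt d}{n\varepsilon}\biggr)
\]
after $K$ rounds (see Theorem~\ref{thm:main}). It uses one subgradient per visit and a token of $O(\log K)$ vectors. The losses may be nonsmooth and placed on the ring adversarially.

\item The privacy guarantee holds for adjacent nodes, for every straggler pattern, and even if all query points are published. Against colluding nodes, it degrades only with the length of the honest stretch of the ring around the protected node (see Theorem~\ref{thm:privacy}).

\item We show that the bound is tight up to logarithmic factors in high dimension, even among schemes with unlimited tokens and polynomially many subgradients per visit (see Theorem~\ref{thm:converse}). For a fixed delay model, this gives the optimal accuracy as a function of the deadline and the privacy level (see Corollary~\ref{cor:latency}).
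\end{itemize}

The main difficulty is the noise. To improve on $1/\sqrt K$, the query point has to move many times within a round, and privacy then calls for noise that is correlated over time. A nonsmooth loss can return subgradients that are aligned with such noise, and bounding this alignment step by step loses the entire gain (see Remark~\ref{rem:naive}). We instead feed each subgradient back into the registers that hold the noise. The accumulated alignment is then controlled by the increase of the differential entropy of the network's state. This increase is nearly linear in the dimension of the state, and it is paid once for the whole execution.

Several ingredients come from earlier work. Querying at a running average is due to \cite{NS15,Cut19}. Correlated noise for running sums goes back to \cite{DNPR10}. It was applied to learning in \cite{KMSTTX21}, to smooth losses with i.i.d.\ data in \cite{ZTC22,CGT24}, and to gossip in \cite{BCFGLT25}, while registers with geometric decay appear in \cite{DMPST24}. Matching damping to noise on several time scales is the principle of colored-noise thermostats \cite{CBP09}, and our entropy inequality is a form of the second law of thermodynamics \cite[Sec.~4.4]{CT06}. Our handling of adaptively chosen subgradients is a variant of the arguments in \cite{DMRST22,BCFGLT25}. The converse adapts the constructions of \cite{AS15,WS16} and uses \cite{BST14}; the principal new result is the achievability.

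\section{Preliminaries}

\subsection{Notation}
We write $[n]\triangleq\{1,\dots,n\}$ and $(a)_+\triangleq\max\{a,0\}$. Norms are Euclidean and $\log$ is the natural logarithm. For a closed convex set $\W$, the projection onto $\W$ is $\Pi_\W$, and $\dist(x)\triangleq\norm{x-\Pi_\W(x)}$. For a convex function $f$, the symbol $\nabla f$ denotes a fixed measurable selection of subgradients. Differential entropy is denoted by $\ent(\cdot)$, and the R\'enyi divergence of order $\alpha>1$ by $D_\alpha(P\|P')\triangleq\frac1{\alpha-1}\log\E_{P'}[(\mathrm dP/\mathrm dP')^\alpha]$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log K$ and $\log(1/\delta)$.

\subsection{Definitions and Assumptions}
Node $v\in[n]$, where $n\ge2$, holds a dataset $\D_v$ that determines its loss $f_v$. We write $\D\sim_u\D'$ if two collections of datasets differ only at node $u$.

\begin{assumption}\label{ass}
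For every dataset, $f_v\colon\R^d\to\R$ is convex and $1$-Lipschitz. The domain $\W\subset\R^d$ is closed and convex, contains the origin, and has diameter at most $1$.
\end{assumption}

By rescaling, all risk bounds below are multiplied by $k\,d_\W$ for $k$-Lipschitz losses and diameter $d_\W$. Subgradients may be evaluated outside $\W$, as is possible for, e.g., the hinge and logistic losses.

\subsection{System Model}
We use the delay model of \cite{YWLRK}. In each \emph{round}, the token visits nodes $1,\dots,n$ in this order, and each hop takes time $\chi>0$. A node computes only while it holds the token, but it may keep a state between visits. Evaluating a subgradient takes a random time. These times are i.i.d.\ copies of a random variable $T$, independent of the data and of all other randomness. An evaluation that is unfinished at the timeout $\tss$ is abandoned. We let $p\triangleq\Pr[T>\tss]<1$ and $q\triangleq1-p$. Forwarding the token and adding vectors to it are counted in $\chi$, and these operations are performed even if the evaluation is abandoned.\footnote{Our token consists of $O(\log K)$ vectors in $\R^d$. Charging communication in proportion to its size changes the latency by a logarithmic factor.} At the end, the output is sent to all nodes; as in \cite{YWLRK}, we do not count the time this takes.

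\subsection{Network Differential Privacy}
Nodes are honest-but-curious. Let $\mathcal O_v(\D)$ consist of the messages that node $v$ sends or receives, including the output. For a set of nodes $\C$, let $\mathcal O_\C(\D)\triangleq(\mathcal O_v(\D))_{v\in\C}$.

\begin{definition}[NDP \cite{CB22}]
A scheme satisfies $(\varepsilon,\delta)$-NDP if
$\Pr[\mathcal O_v(\D)\in\mathcal S]\le\mathrm e^\varepsilon\Pr[\mathcal O_v(\D')\in\mathcal S]+\delta$
whenever $u\ne v$, $\D\sim_u\D'$, and $\mathcal S$ is measurable.
\end{definition}

\section{Empirical Risk Minimization}

Let $f\triangleq\frac1n\sum_{v}f_v$, and let $x^*$ minimize $f$ over $\W$. The \emph{excess risk} of an output $\hat x\in\W$ is $\E[f(\hat x)-f(x^*)]$.

\subsection{The Arc Scheme}

Fix the number of rounds $K\ge2$. Let $N=2^L$ be the largest power of two not exceeding $\min\{K,n\}$, and let $J\triangleq L-1$. We cut the ring into $N$ \emph{arcs} $\mathcal A_1,\dots,\mathcal A_N$ of consecutive nodes, starting at node $1$, each of size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. The first node of an arc is its \emph{head}.

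The head of arc $i$ stores a vector $X_i\in\R^d$. The token carries the mean $\bar X\triangleq\frac1N\sum_iX_i$, a query point $x$, and $L$ \emph{registers} $z_0,\dots,z_J\in\R^d$. To \emph{refresh} the registers means to set
\begin{equation}\label{eq:refresh}
z_j\leftarrow\rho_jz_j+\sigma2^{-j/2}\xi_j\quad\text{for all }j,\qquad
\rho_j\triangleq\begin{cases}\sqrt{1-2^{-j}}&\text{if }j<J,\\1&\text{if }j=J,\end{cases}
\end{equation}
with fresh independent $\xi_j\sim\mathcal N(0,I_d)$. Thus, register $j<J$ has stationary distribution $\mathcal N(0,\sigma^2I_d)$ and a memory of about $2^j$ refreshes, while register $J$ never forgets. The scheme is given in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{\scheme}\label{alg}
\KwIn{Number of rounds $K$, learning rate $\eta>0$, noise level $\sigma>0$, and timeout $\tss$}
$\lambda\leftarrow1/(320\,\eta LK)$\;
In a preliminary round that uses no data, the heads draw independent $X_i\sim\mathcal N(0,\sigma^2I_d)$ and the token collects $\bar X$\;
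Node $1$ draws independent $z_0,\dots,z_J\sim\mathcal N(0,\sigma^2I_d)$\;
\For{$r=1,\dots,K$}{
 \For{$i=1,\dots,N$}{
  \tcp{at the head of arc $i$}
  Refresh the registers\;
  $w\leftarrow\sum_jz_j$,\quad $y\leftarrow\lambda\bigl(X_i-\bar X+\frac12(1-\frac1N)w\bigr)$\;
  $X_i\leftarrow X_i+w$,\quad $\bar X\leftarrow\bar X+w/N$,\quad $x\leftarrow X_i/r$\;
  $z_j\leftarrow z_j-\eta\,(y+\nabla\dist(x))$ for all $j$\;
  Refresh the registers\;
  \tcp{along the arc, starting at its head}
  \For{$v\in\mathcal A_i$}{
   \If{$\nabla f_v(x)$ \textnormal{is evaluated within time} $\tss$}{
    $z_j\leftarrow z_j-\rho_j\frac{\eta N}{qn}\nabla f_v(x)$ for all $j$\;}
  }
 }
}
Node $n$ discards the registers and outputs $\hat x=\Pi_\W(\bar X/K)$\;
\end{algorithm}

We call $w$ a \emph{read}. Apart from its random initial value, the query point of an arc is the average of the reads made by its head. Hence, each query point is always used with the same part of the objective, however different the arcs may be. The correction $y$ keeps the $N$ query points close to each other. It acts on them only through the registers.

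\section{Convergence Analysis}

Here, we bound the excess risk for an arbitrary learning rate and noise level.

\begin{theorem}\label{thm:convergence}
Under Assumption~\ref{ass}, for all $\eta,\sigma>0$, the output of Algorithm~\ref{alg} satisfies
\[
\E[f(\hat x)-f(x^*)]\le C\biggl(\frac1{\eta NK}+\eta L\Bigl(1+\frac N{qn}\Bigr)+\frac1K+\frac{d\sigma^2\log K}{\eta N}\biggr),
\]
where $C$ is a universal constant.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:convergence}.
\end{IEEEproof}

The important feature is the factor $1/N$ in the last term. Every arc injects fresh noise of squared norm about $d\sigma^2$. For the ordinary subgradient method, noise of this size in every iterate would contribute $d\sigma^2/\eta$ to the bound.

\section{Privacy Analysis}

An observer sees all registers once per round, possibly just after the protected node has changed them. The proof hides this change in the noise added either after the update or \emph{before} it, depending on which side has more room. Earlier noise can be used because the query points depend on the registers only through the reads, and we treat all reads as public.

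\begin{theorem}\label{thm:privacy}
Let $\mu>0$ and
\begin{equation}\label{eq:sigma}
\sigma=\frac{\eta N\sqrt{32L^3K}}{qn\mu}.
\end{equation}
Let $\C$ be a nonempty set of nodes and $u\notin\C$. Suppose that the maximal stretch of cyclically consecutive nodes outside $\C$ that contains $u$ includes at least $m\ge1$ heads. Then, under Assumption~\ref{ass}, for all $\D\sim_u\D'$ and $\alpha>1$,
\[
D_\alpha\bigl(\mathcal O_\C(\D)\,\|\,\mathcal O_\C(\D')\bigr)\le\frac{\alpha\mu^2}2\max\Bigl\{1,\frac N{2m}\Bigr\}.
\]
This remains true if $\C$ also learns all computation times and query points. In particular, Algorithm~\ref{alg} satisfies $\bigl(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta\bigr)$-NDP for every $\delta\in(0,1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:privacy}.
\end{IEEEproof}

\begin{remark}
The only property of the losses used in this proof is $\norm{\nabla f_v}\le1$. Hence, Theorem~\ref{thm:privacy} also holds for clipped gradients of nonconvex losses.
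\end{remark}

\section{The Latency--Accuracy--Privacy Trade-Off}

We first combine the two analyses and give a converse. We then express both results in terms of latency and compare with other approaches.

\subsection{Convergence Versus Privacy}

\begin{theorem}\label{thm:main}
Let $K\ge2$, $0<\varepsilon\le1$, and $0<\delta\le1/2$. Under Assumption~\ref{ass}, there are data-independent $\eta$ and $\sigma$ for which Algorithm~\ref{alg} satisfies $(\varepsilon,\delta)$-NDP and
\[
\E[f(\hat x)-f(x^*)]=O\biggl(\frac{\sqrt{\log K}}K+\frac{\sqrt{d\log(1/\delta)}\,\log^2K}{(1-p)\,n\varepsilon}\biggr),
\]
with a universal implied constant.
\end{theorem}
\begin{IEEEproof}
Take $\mu=\varepsilon/\sqrt{8\log(1/\delta)}\le1$ and $\sigma$ as in \eqref{eq:sigma}. Theorem~\ref{thm:privacy} gives $(\varepsilon,\delta)$-NDP. Let
\[
b\triangleq\biggl(\frac L{NK}+\frac L{qnK}+\frac{dL^3\log K}{(qn\mu)^2}\biggr)^{1/2},\qquad\eta\triangleq\frac1{bNK}.
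\]
The first, second, and fourth terms in Theorem~\ref{thm:convergence} are at most $b$, $b$, and $32b$, respectively. Since $N>\min\{K,n\}/2$, we have
$\frac1{NK}+\frac1{qnK}\le\frac2{K^2}+\frac3{qnK}=O(K^{-2}+(qn)^{-2})$.
The result now follows from $L\le\log_2K$ and $\mu\le1$.
\end{IEEEproof}

\begin{remark}\label{rem:naive}
Bounding the inner product between a subgradient and the noise in a read by the Cauchy--Schwarz inequality would add a term of order $\sigma\sqrt d$ to the error. With \eqref{eq:sigma} and the best $\eta$, this gives a bound of order $(\sqrt d/(n\varepsilon))^{1/2}K^{-1/4}$, up to logarithmic factors. That bound reaches the curator's error only for $K\approx(n\varepsilon)^2/d$. The entropy argument is what lowers this number to $n\varepsilon/\sqrt d$.
\end{remark}

For the converse, a \emph{$(K,Q)$-scheme} is any randomized scheme that runs for at most $K$ rounds and in which a node accesses its loss only through at most $Q$ adaptive queries per visit. A query at any point of $\R^d$ returns the value and a subgradient. The token size, the memory of the nodes, and all other computation are unrestricted.

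\begin{theorem}\label{thm:converse}
Let $\W$ be the ball of diameter $1$ centered at the origin, and suppose that no node straggles. There are universal constants $C_0,c_0,n_0>0$ such that the following hold, with losses satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item If $d\ge C_0K^3\log(nKQ)$, then every $(K,Q)$-scheme, private or not, has excess risk at least $1/(72(2K+1))$ for some losses.
\item If $n\ge n_0$, $\varepsilon\le1$, and $\delta\le n^{-2}$, then every $(\varepsilon,\delta)$-NDP scheme has excess risk at least $c_0\min\{1,\sqrt d/(n\varepsilon)\}$ for some losses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\subsection{Computation and Communication Latency}

Consider all $(\varepsilon,\delta)$-NDP schemes on the fixed ring that make at most one query per visit and always finish by a deadline $\ell$. Let $\mathcal R(\ell)$ be the smallest worst-case excess risk among them.

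\begin{corollary}\label{cor:latency}
Fix $\chi$, the distribution of $T$, and a timeout $\tss$ with $p\le1/2$. Let $n\ge n_0$, $\varepsilon\le1$, $0<\delta\le n^{-2}$, and $\ell\ge3n(\chi+\tss)$. Put $K_\ell\triangleq2\ell/(n\chi)$. If $d\ge C_0K_\ell^3\log(nK_\ell)$ or $K_\ell\ge n\varepsilon/\sqrt d$, then
\[
\mathcal R(\ell)=\tilde\Theta\biggl(\min\biggl\{1,\ \frac{n\chi}\ell+\frac{\sqrt d}{n\varepsilon}\biggr\}\biggr),
\]
where the implied constants depend only on $\tss/\chi$.
\end{corollary}
\begin{IEEEproof}
Including the preliminary round, Algorithm~\ref{alg} takes time at most $(K+1)n(\chi+\tss)$. Hence, it meets the deadline with some $K\ge\max\{2,\ell/(2n(\chi+\tss))\}$. The upper bound follows from Theorem~\ref{thm:main} and the fact that the excess risk never exceeds $1$. Conversely, a scheme that meets the deadline makes at most $\ell/\chi$ hops and thus starts at most $K_\ell$ rounds. Under the first condition, both parts of Theorem~\ref{thm:converse} apply. Under the second, $n\chi/\ell\le2\sqrt d/(n\varepsilon)$, and the second part suffices.
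\end{IEEEproof}

If $d$ exceeds $(n\varepsilon)^{6/5}$ by a suitable logarithmic factor, then one of the two conditions holds for every deadline, and the whole trade-off curve is determined.

\subsection{Comparisons With Other Approaches}

Table~\ref{tab} lists the bounds available on a fixed ring with one subgradient per visit. The first row results from calibrating the noise by \cite[Thm.~2]{YWLRK}, which also assumes smoothness, and inserting it into \cite[Thm.~1]{YWLRK}. The next two rows result from running a centralized method and computing each of its noisy sums in one round.

\begin{table}[t]
\centering
\caption{Excess risk on a fixed ring after $K$ rounds, for fixed $p$ and up to logarithmic factors}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Approach&Bound\\\midrule
\texttt{Skip-Ring} \cite{YWLRK}&no better than $\sqrt{d/n}/\varepsilon$\\
Ring summation \cite{CB22} with subgradient descent&$1/\sqrt K+\sqrt d/(n\varepsilon)$\\
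Ring summation with randomized smoothing \cite{DBW12,KLL21}&$d^{1/4}/K+\sqrt d/(n\varepsilon)$\\
\scheme\ (Theorem~\ref{thm:main})&$1/K+\sqrt d/(n\varepsilon)$\\
Converse in high dimension (Theorem~\ref{thm:converse})&$1/K+\sqrt d/(n\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

More elaborate parallel methods \cite{BJLLS19,CJJLLST23} also pay a power of $d$. In fact, when $d$ exceeds $K^2$ by logarithmic factors, no method that makes one batch of polynomially many nonadaptive queries per round improves on $1/\sqrt K$ \cite{BJLLS19}. The nonprivate decentralized methods in \cite{LLZ20,SBBML18} reach error $1/K$ in $K$ communication rounds, but use on the order of $K$ subgradients per node and round. In the sequential model, their latency is therefore of order $nK^2$, compared with $nK$ here.

\section{Conclusion and Future Work}

We have shown that a token on a fixed ring can reach the accuracy of a trusted curator for all convex Lipschitz losses while skipping stragglers. In high dimension, it does so within logarithmic factors of the time that any first-order scheme on the ring needs for the same accuracy without privacy.

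The converse concerns a fixed ring and does not apply to schemes that choose their path in a full mesh. We have not determined the trade-off in low dimension, or its sharp form when $\chi/\tss\to0$ or $p\to1$. The constants in our bounds are not optimized, and an empirical evaluation is left for future work.

\appendices

\section{Proof of Theorem~\ref{thm:convergence}}\label{app:convergence}

\subsection{Notation}

Define
\[
\varphi_i\triangleq\frac Nn\sum_{v\in\mathcal A_i}f_v+\dist,\qquad
\varphi\triangleq\frac1N\sum_{i=1}^N\varphi_i=f+\dist.
\]
Since $|\mathcal A_i|\le2n/N$, each $\varphi_i$ is convex and $3$-Lipschitz. Since $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:penalty}
\varphi(x)\ge f(\Pi_\W(x))\ge f(x^*)=\varphi(x^*)\qquad\text{for all }x\in\R^d.
\end{equation}

Consider the $t$-th traversal of an arc, $t\in[NK]$, say of arc $i$ in round $r$. Let $x$ be its query point, $y_t$ its correction, and $\mathcal B_t\subseteq\mathcal A_i$ its set of nonstragglers. Put
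\[
g_t\triangleq\nabla\dist(x)+\frac N{qn}\sum_{v\in\mathcal B_t}\nabla f_v(x).
\]
The mean $\bar g_t$ of $g_t$ over $\mathcal B_t$ is a subgradient of $\varphi_i$ at $x$. As nodes straggle independently, $\E\norm{g_t}^2\le G^2\triangleq9+2N/(qn)$.

By \eqref{eq:refresh}, subtracting $\rho_j$ times a vector from $z_j$ after a refresh is the same as subtracting that vector before the refresh. Hence, the traversal is equivalent to three operations: a refresh, the \emph{move}
\begin{equation}\label{eq:move}
w=\sum_jz_j,\qquad X_i\leftarrow X_i+w,\qquad z_j\leftarrow z_j-\eta(g_t+y_t)\ \text{ for all }j,
\end{equation}
and another refresh. We use this description throughout the appendix. An \emph{instant} is the start of the execution or the end of one of these $3NK$ operations. The \emph{state} is $S\triangleq(X_1,\dots,X_N,z_0,\dots,z_J)$, and $S_0$ is its initial value.

At a given instant, let $r_i$ be the number of moves made so far by arc $i$, which is deterministic. Define
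\begin{gather*}
U_i\triangleq X_i-r_ix^*,\qquad Y_i\triangleq U_i-\frac iNx^*,\qquad V\triangleq\sum_{i=1}^N\norm{Y_i-\bar Y}^2,\\
Z\triangleq\sum_{j<J}\norm{z_j}^2+\norm{z_J-x^*}^2,\qquad H\triangleq\frac{\lambda V}2+\frac Z{2\eta},\qquad P\triangleq\sum_{i=1}^N\psi_i(U_i,r_i).
\end{gather*}
Here, $\bar U$ and $\bar Y$ denote means over $i$, and
\[
\psi_i(U,r)\triangleq r\bigl(\varphi_i(x^*+U/r)-\varphi_i(x^*)\bigr)\ \text{ for }r\ge1,\qquad\psi_i(U,0)\triangleq3\norm U.
\]
Let $M$ be the maximum of $\E H$ over all instants. It is finite, because every operation is linear up to a bounded or Gaussian additive term.

\subsection{Preliminaries}

The first two lemmas show that the moves hardly increase $P+H$.

\begin{lemma}\label{lem:move}
Let the superscripts $-$ and $+$ refer to the instants just before and just after move $t$, made by arc $i$. Then
\begin{equation}\label{eq:y}
y_t=\frac\lambda2\bigl((Y_i-\bar Y)^-+(Y_i-\bar Y)^+\bigr)
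\end{equation}
and $\E[(P+H)^+-(P+H)^-]\le\eta L\,(G^2+\E\norm{y_t}^2)$.
\end{lemma}
\begin{IEEEproof}
The move increases $X_i-\bar X$ by $(1-1/N)w$, so \eqref{eq:y} holds with $X$ in place of $Y$. Now $Y_l=X_l-o_lx^*$ with $o_l\triangleq r_l+l/N$. Both before and after the move, the numbers $o_1,\dots,o_N$ form, in some order, an arithmetic progression with difference $1/N$. The number $o_i$ is the smallest before the move and the largest after it. Hence, $(o_i-\bar o)^-+(o_i-\bar o)^+=0$, which proves \eqref{eq:y}.

The function $\lambda V/2$ is quadratic in $Y_i$ with gradient $\lambda(Y_i-\bar Y)$, and the move adds $w-x^*$ to $Y_i$. By \eqref{eq:y},
\begin{equation}\label{eq:dV}
\frac\lambda2(V^+-V^-)=\ip{y_t}{w-x^*}.
\end{equation}
Suppose that the move is in round $r\ge2$, and let $x'$ be the previous query point of arc $i$. Then $rx-(r-1)x'=w$, and convexity gives
\begin{equation}\label{eq:dP}
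P^+-P^-=\varphi_i(x)-\varphi_i(x^*)+(r-1)\bigl(\varphi_i(x)-\varphi_i(x')\bigr)\le\ip{\bar g_t}{w-x^*}.
\end{equation}
For $r=1$, we have $P^+-P^-\le\ip{\bar g_t}{X_i^-+w-x^*}-3\norm{X_i^-}$, so the same upper bound holds. Finally, expanding the squares gives
\begin{equation}\label{eq:dZ}
\frac{Z^+-Z^-}{2\eta}=-\ip{g_t+y_t}{w-x^*}+\frac{\eta L}2\norm{g_t+y_t}^2.
\end{equation}
Add \eqref{eq:dV}--\eqref{eq:dZ}. The term $\ip{\bar g_t-g_t}{w-x^*}$ has mean zero, since $\mathcal B_t$ is independent of the state, and the claim follows.
\end{IEEEproof}

\begin{lemma}\label{lem:y}
$\eta L\sum_{t=1}^{NK}\E\norm{y_t}^2\le M/8$.
\end{lemma}
\begin{IEEEproof}
At every instant, $\E V\le V_*\triangleq2M/\lambda$. Split the execution into $2K$ half-rounds of $N/2$ moves each. At any two instants $a$ and $b$ of the same half-round, including its endpoints, at least $N/2$ of the vectors $Y_l$ have the same value. For each such $l$,
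$\norm{\bar Y^a-\bar Y^b}^2\le2\norm{Y_l^a-\bar Y^a}^2+2\norm{Y_l^b-\bar Y^b}^2$.
Summing over these $l$ gives $\E\norm{\bar Y^a-\bar Y^b}^2\le8V_*/N$.

Each arc moves at most once in a half-round. Hence, just before its move, $Y_i$ still has the value it had at the start $a$ of the half-round. Summing over the moves of the half-round,
\[
\sum\E\norm{(Y_i-\bar Y)^-}^2\le2\,\E V^a+2\cdot\frac N2\cdot\frac{8V_*}N\le10V_*.
\]
The same bound holds for $(Y_i-\bar Y)^+$, by comparing with the end of the half-round. By \eqref{eq:y}, each half-round contributes at most $10\lambda^2V_*$ to $\sum_t\E\norm{y_t}^2$. The total is at most $20\lambda^2KV_*=40\lambda KM=M/(8\eta L)$.
\end{IEEEproof}

Next, we relate $P$ to the excess risk.

\begin{lemma}\label{lem:P}
At any instant, let $r\triangleq\max\{1,r_1,\dots,r_N\}$ and $\Gamma\triangleq Nr\bigl(\varphi(x^*+\bar U/r)-\varphi(x^*)\bigr)$. Then $\Gamma\ge0$ and
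\[
P\ge\Gamma-\frac H8-\frac{36N}\lambda-N.
\]
\end{lemma}
\begin{IEEEproof}
The inequality $\Gamma\ge0$ follows from \eqref{eq:penalty}. The function $\psi_i$ is $3$-Lipschitz in its first argument. It is nonincreasing in its second argument, by the convexity and Lipschitz continuity of $\varphi_i$. Thus,
\[
P\ge\sum_i\psi_i(U_i,r)\ge\sum_i\psi_i(\bar U,r)-3\sum_i\norm{U_i-\bar U}=\Gamma-3\sum_i\norm{U_i-\bar U}.
\]
Since $\norm{x^*}\le1$ and $\sum_i|i-\frac{N+1}2|=N^2/4$, we have $\sum_i\norm{U_i-\bar U}\le\sqrt{NV}+N/4$. Finally, $3\sqrt{NV}\le\lambda V/16+36N/\lambda\le H/8+36N/\lambda$.
\end{IEEEproof}

A refresh changes neither $P$ nor $V$. The next lemma, which is the key step, bounds the accumulated effect of the refreshes on $Z$.

\begin{lemma}\label{lem:entropy}
Fix an instant, with state $S$. Let $\Theta$ be the sum of the changes of $\E Z$ over all refreshes up to that instant. Then
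\begin{equation}\label{eq:heat}
\Theta\le2\sigma^2\bigl(\ent(S)-\ent(S_0)\bigr)+4Kd\sigma^2,
\end{equation}
and consequently
\begin{equation}\label{eq:heat2}
\frac\Theta{2\eta}\le\frac{d\sigma^2}\eta\bigl(N\log(10K^4)+2K\bigr)+\frac M4.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We follow the entropy of the state through each operation. It is always bounded above, since second moments are finite, and the inequalities below show inductively that it is never $-\infty$.

\emph{A move does not decrease the entropy.} Condition on $\mathcal B_t$. The map $X_i\leftarrow X_i+\sum_jz_j$ is linear with determinant one. In terms of the \emph{updated} vectors $X=(X_1,\dots,X_N)$, the vector $g_t$ is a measurable function of $X$ alone, and $y_t=\lambda(X_i-\bar X)-\frac\lambda2(1-\frac1N)\sum_lz_l$. Hence, the rest of the move has the form
\[
z_j\leftarrow z_j+c\sum_lz_l+F(X),\qquad c\triangleq\frac{\eta\lambda}2\Bigl(1-\frac1N\Bigr)>0,
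\]
for some measurable $F$. For each $X$, this is an affine bijection of the registers with determinant $(1+cL)^d$. By Fubini's theorem and a change of variables, the entropy increases by $d\log(1+cL)\ge0$; no continuity of $F$ is needed. The set $\mathcal B_t$ is independent of the state before the move, and removing the conditioning can only increase the entropy after the move.

\emph{A refresh increases the entropy in proportion to the energy it adds.} First refresh only the registers $j<J$, and let $S^-$ and $S^+$ be the states before and after. This Markov kernel preserves the distribution $\gamma\triangleq\mathcal N(0,\sigma^2I)$ on the state space. By the data processing inequality, it does not increase the Kullback--Leibler divergence of the state from $\gamma$. This divergence equals $-\ent(S)+\E\norm S^2/(2\sigma^2)$ plus a constant. Since $\norm S^2$ and $Z$ change by the same amount,
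\[
\E Z^+-\E Z^-\le2\sigma^2\bigl(\ent(S^+)-\ent(S^-)\bigr).
\]
Refreshing register $J$ then adds independent noise. This does not decrease the entropy, and it increases $\E Z$ by $d\sigma^22^{-J}=2d\sigma^2/N$. There are at most $2NK$ refreshes, so summing over all operations proves \eqref{eq:heat}.

\emph{The entropy cannot grow much.} Let $D\triangleq(N+L)d\le2Nd$ be the dimension of the state, so that $\ent(S_0)=\frac D2\log(2\pi\mathrm e\sigma^2)$. Let $S'\triangleq(U_1,\dots,U_N,z_0,\dots,z_{J-1},z_J-x^*)$, which is a deterministic translate of $S$. For $A>0$, the divergence of $S'$ from $\mathcal N(0,A\sigma^2I)$ is nonnegative, which gives
\begin{equation}\label{eq:maxent}
2\sigma^2\bigl(\ent(S)-\ent(S_0)\bigr)\le D\sigma^2(\log A-1)+\frac{\E\norm{S'}^2}A.
\end{equation}
Every read satisfies $\E\norm{w-x^*}^2\le L\,\E Z\le2\eta LM$. The vector $U_i$ is the sum of the initial $X_i$ and at most $K$ terms of the form $w-x^*$. Hence, $\E\norm{U_i}^2\le2d\sigma^2+4\eta LK^2M$. Since $NL\le K^2$,
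\[
\E\norm{S'}^2\le2Nd\sigma^2+(4NLK^2+2)\eta M\le2Nd\sigma^2+5K^4\eta M.
\]
For $A=10K^4$, we have $2Nd/A\le D$, so the right-hand side of \eqref{eq:maxent} is at most $2Nd\sigma^2\log(10K^4)+\eta M/2$. Together with \eqref{eq:heat}, this proves \eqref{eq:heat2}.
\end{IEEEproof}

\subsection{Main Part of the Proof of Theorem~\ref{thm:convergence}}

At the start of the execution,
\[
\E[P+H]\le3N\sigma\sqrt d+\frac{\lambda N}2(d\sigma^2+1)+\frac{Ld\sigma^2+1}{2\eta}\le\frac{1+2Nd\sigma^2}\eta+2\eta N,
\]
where we used $2\sigma\sqrt d\le\eta+d\sigma^2/\eta$, $\lambda N\le1/\eta$, and $L+1\le N$. By Lemmas~\ref{lem:move} and~\ref{lem:y}, the moves up to any instant add at most $\eta LNKG^2+M/8$ to $\E[P+H]$. The refreshes add at most the right-hand side of \eqref{eq:heat2}. Combining these bounds with Lemma~\ref{lem:P}, and using $36N/\lambda=11520\,\eta LNK$ and $N\le K$, we find that at every instant
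\[
\E\Gamma+\E H\le B+\frac M2,\qquad
B\triangleq\frac1\eta+\eta LNK(G^2+11522)+N+\frac{Kd\sigma^2}\eta\bigl(4+\log(10K^4)\bigr).
\]
Since $\Gamma\ge0$, maximizing over the instants gives $M\le B+M/2$. Hence, $M\le2B$, and $\E\Gamma\le2B$ at every instant.

At the last instant, $r_i=K$ for all $i$, so $x^*+\bar U/K=\bar X/K$. By \eqref{eq:penalty}, $\Gamma\ge NK(f(\hat x)-f(x^*))$. The excess risk is therefore at most $2B/(NK)$, which is the claimed bound.

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

\subsection{Reduction to a Linear System}

We may assume that $m\le N/2$, and we put $\gamma\triangleq N/(2m)\ge1$. Condition on all computation times, on the initial vectors $X_i$, and on all Gaussian vectors drawn by members of $\C$. These have the same distribution under $\D$ and $\D'$, so it suffices to prove the bound for each of their values.

We reveal every read, as well as the $L$ registers whenever the token arrives at a member of $\C$. Let $O_1,O_2,\ldots\in\R^d$ be these finitely many vectors in chronological order. The vectors $X_i$, $\bar X$, $x$, $y$, and $\hat x$ are functions of the reads. Thus, the view of $\C$ and all query points are a function of $(O_t)$, and this function is the same under $\D$ and $\D'$. By the data processing inequality, it is enough to bound the divergence between the two distributions of $(O_t)$.

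We add some fictitious refreshes that do not alter these distributions. First, we append $m$ unobserved refreshes at the end. Second, if node $1$ is not in $\C$, we generate the initial registers by applying $N/2$ refreshes to $z_J=0$ and independent $z_j\sim\mathcal N(0,\sigma^2I_d)$, $j<J$. As $2^J=N/2$, the resulting registers have the prescribed distribution.

Let $\xi_1,\xi_2,\ldots$ list all the standard Gaussian vectors on which we have not conditioned. The registers are linear in the noise and in the vectors subtracted from them. Each subtracted vector is a function of earlier reads. Therefore,
\begin{equation}\label{eq:linear}
O_t=\sum_la_{t,l}\,\xi_l+\theta_t(O_1,\dots,O_{t-1})
\end{equation}
under $\D$, where the rows $a_t=(a_{t,l})_l$ consist of scalars that do not depend on the data. The same holds under $\D'$ with functions $\theta'_t$. For a common history, the subtracted vectors differ only at node $u$, so
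\begin{equation}\label{eq:impulse}
\theta_t-\theta'_t=\sum_{r=1}^K\kappa_{t,r}\Delta_r,\qquad\norm{\Delta_r}\le\frac{2\eta N}{qn}.
\end{equation}
Here, $\Delta_r$ is $-\eta N/(qn)$ times the difference between the two subgradients of node $u$ in round $r$, or zero if $u$ straggles. The scalar $\kappa_{t,r}$ is the change of $O_t$ caused by the \emph{$r$-th impulse}, by which we mean adding $\rho_j$ to each register $z_j$ at the turn of node $u$ in round $r$, in one coordinate, with all noise and all subtracted vectors held fixed. In particular, $\kappa_{t,r}=0$ if $O_t$ precedes this turn.

\subsection{Hiding an Update in the Noise}

\begin{lemma}\label{lem:shift}
There are vectors $b_1,\dots,b_K$ with disjoint supports such that $\ip{a_t}{b_r}=\kappa_{t,r}$ for all $t$ and $r$, and $\norm{b_r}^2\le8\gamma L^3/\sigma^2$.
\end{lemma}
\begin{IEEEproof}
Fix $r$, and consider the passage of the token through the honest stretch during which the $r$-th impulse occurs. Different impulses lie in different passages, and only reads are revealed within a passage. A complete passage contains at least $2m$ refreshes, so at least $m$ of them follow the impulse or at least $m$ precede it. If the passage is cut short by the start or the end of the execution, the same holds thanks to the fictitious refreshes. Moreover, a head refreshes both before and after its read, so at least one refresh separates the impulse from any read.

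We shift the noise of the $m$ refreshes nearest to the impulse, on a side where they exist, so that the impulse and the shift together change no $O_t$. The vector $b_r$ is the negative of this shift.

For integers $s\ge0$, define
\[
c_j\triangleq\sum_{l=j}^J\rho_l,\qquad
\Lambda_j(s)\triangleq\Bigl(1-\frac s{\min\{2^j,m\}}\Bigr)_+,\qquad
e_j(s)\triangleq c_j\Lambda_j(s)-c_{j+1}\Lambda_{j+1}(s),
\]
where $c_{J+1}=0$. Then
\begin{equation}\label{eq:profile}
e_j(0)=\rho_j,\qquad e_j(m)=0,\qquad\sum_{j=0}^Je_j(s)=c_0\Lambda_0(s)=0\ \text{ for }s\ge1.
\end{equation}
If the $m$ refreshes follow the impulse, choose the shift so that the total change of $z_j$ after $s$ of them is $e_j(s)$. If they precede the impulse, choose it so that the change is $-e_j(s)$ when $s$ of them remain; the impulse then cancels this change. In both cases, \eqref{eq:profile} shows that no read changes and that the registers are unchanged outside this window.

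By \eqref{eq:refresh}, the shifts required for register $j$ have absolute values
\[
\frac{2^{j/2}}\sigma\,|e_j(s+1)-\rho_je_j(s)|\qquad\text{or}\qquad\frac{2^{j/2}}\sigma\,|e_j(s)-\rho_je_j(s+1)|,\qquad0\le s<m,
\]
in the two cases, respectively. Since $1-\rho_j\le2^{-j}$, both are at most
\begin{equation}\label{eq:shiftsize}
\frac{2^{j/2}}\sigma\Bigl(|e_j(s+1)-e_j(s)|+2^{-j}\max_{s'}|e_j(s')|\Bigr).
\end{equation}
If $2^j\le m$, then $e_j$ is a difference of two nonincreasing sequences with values in $[0,L]$ and decrements at most $L2^{-j}$. Hence, \eqref{eq:shiftsize} is at most $2L2^{-j/2}/\sigma$. Also, $e_j(s)=0$ for $s\ge2^{j+1}$, so at most $2^{j+1}$ shifts are nonzero, and their squares sum to at most $8L^2/\sigma^2$. If $2^j>m$, then $e_j(s)=\rho_j(1-s/m)_+$, and the squares sum to at most $m2^j(2/m)^2/\sigma^2\le4\gamma/\sigma^2$. Summing over the $L$ registers completes the proof.
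\end{IEEEproof}

\subsection{Main Part of the Proof of Theorem~\ref{thm:privacy}}

The vectors $\Delta_r$ are chosen adaptively, while a shift may involve noise drawn before $\Delta_r$ is known. To handle this, apply the Gram--Schmidt procedure to the rows $a_1,a_2,\ldots$. It gives vectors $\nu_t=\sum_{t'\le t}\beta_{t,t'}a_{t'}$ with $\beta_{t,t}\ne0$, where each $\nu_t$ is either zero or a unit vector orthogonal to all earlier rows. Put $\tilde O_t\triangleq\sum_{t'\le t}\beta_{t,t'}O_{t'}$. For every $t$, the first $t$ terms of $(O_t)$ and of $(\tilde O_t)$ determine each other.

By \eqref{eq:linear}, the past $O_1,\dots,O_{t-1}$ is a function of the vectors $\sum_la_{t',l}\xi_l$, $t'<t$, and these are independent of $\sum_l\nu_{t,l}\xi_l$. Hence, given the past, $\tilde O_t$ is Gaussian with covariance $\norm{\nu_t}^2I_d$ under both $\D$ and $\D'$. By \eqref{eq:impulse} and Lemma~\ref{lem:shift}, the two conditional means differ by
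\[
\zeta_t\triangleq\sum_{t'\le t}\beta_{t,t'}(\theta_{t'}-\theta'_{t'})=\sum_{r=1}^K\ip{\nu_t}{b_r}\Delta_r.
\]
The first expression shows that $\zeta_t$ depends only on the past. The second shows that $\zeta_t=0$ if $\nu_t=0$, so these deterministic steps can be omitted. For every realization, Bessel's inequality in each coordinate and the disjointness of the supports give
\[
\sum_t\norm{\zeta_t}^2\le\sum_{r=1}^K\norm{b_r}^2\norm{\Delta_r}^2\le K\cdot\frac{8\gamma L^3}{\sigma^2}\cdot\frac{4\eta^2N^2}{(qn)^2}=\gamma\mu^2.
\]
Let $\Xi_t$ be $\tilde O_t$ minus its conditional mean under $\D'$. Under $\D'$, it is standard Gaussian given the past. The likelihood ratio of $\D$ to $\D'$ is $\mathcal L=\exp\sum_t\bigl(\ip{\zeta_t}{\Xi_t}-\frac12\norm{\zeta_t}^2\bigr)$. Therefore,
\[
\E_{\D'}[\mathcal L^\alpha]\le\mathrm e^{\alpha(\alpha-1)\gamma\mu^2/2}\;
\E_{\D'}\Bigl[\exp\sum_t\Bigl(\alpha\ip{\zeta_t}{\Xi_t}-\frac{\alpha^2}2\norm{\zeta_t}^2\Bigr)\Bigr]
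=\mathrm e^{\alpha(\alpha-1)\gamma\mu^2/2},
\]
where the last expectation equals one by successive conditioning. This is the claimed divergence bound.

For $\C=\{v\}$, the honest stretch includes at least $N-1\ge N/2$ heads, so $\gamma=1$. By \cite[Prop.~3]{Mir17}, a bound $D_\alpha\le\varepsilon'$ implies the $\bigl(\varepsilon'+\frac{\log(1/\delta)}{\alpha-1},\delta\bigr)$ privacy inequality. Taking $\alpha=1+\sqrt{2\log(1/\delta)}/\mu$ gives the NDP guarantee.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\subsection{The Number of Rounds}

We construct $3$-Lipschitz losses for the unit ball. Rescaling them to Assumption~\ref{ass} divides the risk by $6$.

Let $R\triangleq2K+1$ and $c\triangleq R^{-3/2}/4$, and let $\omega_1,\dots,\omega_R$ be uniformly random orthonormal vectors. Put $s_0(x)\triangleq R^{-1/2}$ and $s_j(x)\triangleq\ip{\omega_j}x$. Define the \emph{links}
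\[
l_j(x)\triangleq R^{-1/2}\bigl(s_{j-1}(x)-s_j(x)-c\bigr)_+,\qquad j\in[R].
\]
The first $\lfloor n/2\rfloor$ nodes have the loss $\max\{\sum_{j\text{ odd}}l_j(x),\,3(\norm x-1)\}$. The other nodes have the same loss with the sum taken over even $j$. Queries return the subgradient of least norm.

Links of the same parity involve disjoint sets of the vectors $\omega_j$, so any sum of such links is $1$-Lipschitz. All links vanish at the unit vector $R^{-1/2}\sum_j\omega_j$. Hence, the minimum of $f$ is zero. Also, for $\norm x>2$, any such sum is at most $\norm x+1<3(\norm x-1)$, so the answer to a query at $x$ does not depend on the links. Each of the two groups contains at least a third of the nodes. Thus, if $\norm x\le1$ and $s_R(x)\le c$, then
\begin{equation}\label{eq:gap}
f(x)\ge\frac13\sum_{j=1}^Rl_j(x)\ge\frac{R^{-1/2}-(R+1)c}{3\sqrt R}\ge\frac1{6R}.
\end{equation}

The execution consists of at most $2K$ stages, in which the token alternates between the two groups. Consider a modified execution in which the queries of stage $m$ are answered with all links $j>m$ deleted. Regard the output as a query of stage $2K$. In the modified execution, a query $x$ of stage $m$ depends only on the scheme's randomness and on $\omega_1,\dots,\omega_m$. Given these, each $\omega_j$ with $j>m$ is uniform on the unit sphere of a subspace of dimension at least $d-R$.

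A uniform unit vector $\omega$ in dimension $d'$ satisfies $\Pr[|\ip\omega e|\ge a]\le2\mathrm e^{-d'a^2/2}$ for every unit vector $e$ \cite[Lem.~2.2]{Ball97}. Hence, for a query with $\norm x\le2$,
\[
\Pr\bigl[|s_j(x)|\ge c/2\bigr]\le2\exp\Bigl(-\frac{d-R}{512R^3}\Bigr).
\]
There are at most $(nKQ+1)R$ pairs of a query and an index $j$. For a large enough $C_0$, a union bound shows that, with probability at least $1/2$, every query of norm at most $2$ in every stage $m$ satisfies $|s_j(x)|<c/2$ for all $j>m$.

The links of the loss queried in stage $m$ have the parity of $m$, so the deleted ones have $j\ge m+2$. On the above event, they vanish in a neighborhood of every query of norm at most $2$. By induction over the queries, the true and the modified executions then coincide, and the output satisfies \eqref{eq:gap}. Averaged over the $\omega_j$, the excess risk is at least $1/(12R)$. The same therefore holds for some fixed choice of the $\omega_j$, and rescaling proves the first part.

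\subsection{The Privacy Level}

We use the following result from \cite[Sec.~5]{BST14}. Let $\varepsilon\le1$ and $\delta=o(1/n')$. For every $(\varepsilon,\delta)$-differentially private algorithm that maps $n'$ vectors in $\{\pm d^{-1/2}\}^d$ to the unit ball, there is an input $a_1,\dots,a_{n'}$ on which the excess value of $-\sum_v\ip{a_v}x$ is $\Omega(\min\{n',\sqrt d/\varepsilon\})$ with probability at least $1/3$.

Give node $1$ the zero loss and the other $n'=n-1$ nodes the losses $-\ip{a_v}x$. The output belongs to the view of node $1$, so it is an $(\varepsilon,\delta)$-differentially private function of the vectors $a_v$. Applying the above result, dividing by $n$, and rescaling the ball proves the second part.

\end{document}
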